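# Carry propagation in asymmetric numeral systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a decoded message changes when the integer storing it in a non-streamed asymmetric numeral system is increased by one. For tables whose length is a prime power, or is coprime to all symbol counts, the answer depends on the multiplicative rank $r$ of the symbol probabilities. Unless a congruence prevents resynchronisation, the proportion of integers for which more than $t$ symbols are affected has order $t^{-1/2}$ if $r=2$ and $1/\log t$ if $r=3$. If $r\ge4$, it does not tend to zero. For Duda's allocation with generic probabilities, the last two laws hold without a congruence proviso, for three and for at least four symbols respectively. We also show that for $r\ge2$ no allocation of bounded discrepancy achieves a faster decay than $t^{-1/2}$.

## 1. Introduction

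Asymmetric numeral systems, due to Duda [Dud09, Dud13], store a message in a single integer. They are often called chaotic, meaning that a change to one bit of this integer should change the whole decoded message. Steiner, De Vita and Bezati recall this property in [SDB25], where they construct tables of optimal discrepancy. It underlies proposed applications to digital ownership and encryption [HW22, DN23], and [DN23] reports statistical tests of such effects for the streamed variant. We ask when the non-streamed decoder actually has it. The answer is arithmetic, and parallels Pólya's theorem on the recurrence of random walks.

Let $\mathcal S$ be a finite set of at least two symbols, $f$ an everywhere positive probability measure on $\mathcal S$, and $A:\mathbb Z_{\ge0}\to\mathcal S$ an allocation. Let $\nu(s,N)$ count the $m<N$ with $A[m]=s$. The *discrepancy* is
$$D=\sup_{s,N}|D(s,N)|,\qquad D(s,N)=f(s)N-\nu(s,N).$$
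In state $n$, the decoder outputs $A[n]$ and moves to $T(n)=\nu(A[n],n)$. For $h\ge1$, define the *carry length*
$$\operatorname{cp}(n,h)=\min\{\max(i,i') \mid T^in=T^{i'}(n+h)\}\in\mathbb Z_{\ge0}\cup\{\infty\}.$$
Thus the messages stored in $n$ and $n+h$ agree once at most $\operatorname{cp}(n,h)$ symbols have been removed from the front of each. Let $\pi_h(t)$ be the lower natural density of $\{n\mid\operatorname{cp}(n,h)>t\}$, and put $\pi_h(\infty)=\lim_{t\to\infty}\pi_h(t)$. In Theorems 1.1 and 1.2, the density exists.

In the usual base $b$, we have $\pi_1(t)=b^{-t}$. In general, $\pi_{2^j}(\infty)=0$ implies that flipping the $j$-th bit does only local damage for almost all $n$.

Let $\Lambda\subset\mathbb R_{>0}$ be the multiplicative group generated by the numbers $f(s)$, and let $r\le|\mathcal S|$ be its rank. We first treat allocations that repeat a table of length $Q$ containing each symbol $q_s=Qf(s)$ times. We assume:

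**(H)** $Q=P^R$ for some integer $P\ge2$, and each $q_s$ is a power of $P$ (possibly $P^0$) times an integer coprime to $P$.

This holds whenever $Q$ is a prime power, such as $2^R$, and whenever $Q$ is coprime to all $q_s$. We call $h$ *obstructed* if $\operatorname{cp}(n,h)\to\infty$ along some arithmetic progression. In that case $\pi_h(\infty)>0$ trivially.

**Theorem 1.1.** *Let $A$ be given by a table satisfying* (H)*, and let $h\ge1$.*

*(i) If $r\le3$ and $h$ is not obstructed, then for $t\ge2$ and some $c>0$,*
$$\pi_h(t)\ll e^{-ct}\quad(r=1),\qquad \pi_h(t)\asymp\frac1{\sqrt t}\quad(r=2),\qquad \pi_h(t)\asymp\frac1{\log t}\quad(r=3).$$

*(ii) If $r\ge4$, then $\pi_h(\infty)>0$, whether or not $h$ is obstructed. Moreover, for $H\ge2$,*
$$\frac1H\sum_{h\le H}\bigl(1-\pi_h(\infty)\bigr)\ll(\log H)^{-(r-3)/2}.$$

Constants may depend on $A$ and, in (i), on $h$. The theorem applies in particular to the tables of [SDB25] whenever (H) holds. It does not involve the size of the alphabet. For instance, if $Q=2^R$ and no count has a prime factor above $5$, then $r\le3$.

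Duda's allocation [Dud13, §4] lists the symbols in the order of the points $(m+\frac12)/f(s)$, $m\ge0$, with a fixed rule for ties. Call $f$ *generic* if no non-zero homogeneous integer polynomial vanishes at $(f(s))_s$. Almost every $f$ is generic.

**Theorem 1.2.** *Let $A$ be Duda's allocation and $h\ge1$.*

*(i) If $|\mathcal S|=2$ and $f$ is rational and non-uniform, then $\pi_h(t)\asymp t^{-1/2}$.*

*(ii) If $|\mathcal S|=3$ and $f$ is generic, then $\pi_h(t)\asymp1/\log t$.*

*(iii) If $|\mathcal S|\ge4$ and $f$ is generic, then $0<\pi_h(\infty)<1$, and the mean of $\pi_h(\infty)$ over $h\le H$ tends to $1$ as $H\to\infty$.*

Our third result shows that a slow decay is the price of small discrepancy. By Theorem 1.2(i), its exponent is optimal.

**Theorem 1.3.** *If $r\ge2$, there is a constant $c(f)>0$ such that every allocation of finite discrepancy $D$ satisfies*
$$\pi_1(t)\ge\frac{c(f)}{D\sqrt t}\qquad(t\ge1).$$

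In particular, the mean carry length is infinite. By contrast, Berthé, Frougny, Rigo and Sakarovitch [BFRS20] showed that it is finite in integer bases, rational bases and $\beta$-numeration. Zhou [Zho26] studies the synchronisation of carries in integer bases with non-standard digits. There the carries form a finite automaton, as in our elementary case $r=1$.

The closest earlier work concerns the coalescence of neighbouring orbits of Collatz-type maps, a topic going back to Garner [Gar85]. Petojević and Tamura [PT26] follow the affine relation between two orbits as a Markov chain, and credit Said Duran with a coalescence theorem for adjacent integers under the Collatz map. We share this point of view, as well as the probabilistic model of Terras [Ter76].

For the Collatz map, the slope of the relation is governed by one exponent, as in our case $r=2$. In general, we obtain a martingale in dimension $r-1$. From dimension two onwards, the martingale property alone does not decide recurrence [GMMW16]. Our main task is therefore to show that two decoders driven by the same integer behave independently once they are far apart. The resulting threshold is the one known for random drainage networks [GRS04], where independence is part of the model.

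### 1.1. Class of tables

Obstructions do occur. For the table $\mathsf{aaaaaabb}$, the map $T$ preserves parity, so every odd $h$ is obstructed. The next theorem supplies many tables without them.

**Theorem 1.4.** *No $h$ is obstructed for the following tables.*

*(i) Tables on two symbols of different probabilities, where $Q$ is the denominator of these probabilities and the rarer symbol never occurs twice in a row in $A$.*

*(ii) All but a proportion $O(e^{-cQ})$ of the tables of prime length $Q$ that have prescribed counts $q_s\ge\varepsilon Q$ and begin with $\mathsf{aba}$, for given symbols $\mathsf a\ne\mathsf b$. The constants depend only on $\varepsilon>0$.*

### 1.2. Overview

In §2, we attach a random walk to the decoder and prove Theorem 1.3. In §3, we give a recurrence criterion, which yields Theorem 1.1 in §4. We treat obstructions in §5 and Duda's allocation in §6, and close with some remarks in §7.

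## 2. Asymmetric numeral systems

### 2.1. General

Let $D<\infty$, and put
$$\lambda_t(n)=\prod_{i<t}f(A[T^in])\in\Lambda.$$
Since $|T(n)-f(A[n])n|\le D$, induction gives
$$|T^tn-\lambda_t(n)n|\le K:=\frac{D}{1-\max f}.\tag{2.1}$$
Each $\lambda_i$ takes finitely many values. Hence, for fixed $t,h$ and all large $n$,
$$T^in=T^{i'}(n+h),\quad i,i'\le t\quad\Longrightarrow\quad\lambda_i(n)=\lambda_{i'}(n+h).\tag{2.2}$$

The map $n\mapsto(A[n],Tn)$ is a bijection. If a set $\mathcal N$ has a natural density, then the $n$ with $A[n]=s$ and $Tn\in\mathcal N$ have $f(s)$ times that density. So, with respect to natural density, the decoded symbols are independent with law $f$, and $\lambda_t$ is a random walk on $\Lambda\cong\mathbb Z^r$.

The mean step of this walk in $\Lambda\otimes\mathbb R$ is non-zero, because $\log$ is negative on it. Put $d=r-1$, and fix a linear surjection $\varphi:\Lambda\otimes\mathbb R\to\mathbb R^d$ annihilating the mean step. The vectors $\xi_s=\varphi(f(s))$ span $\mathbb R^d$ and satisfy $\sum_sf(s)\xi_s=0$. By a change of coordinates, their covariance $\sum_sf(s)\xi_s^{\otimes2}$ can be made any positive multiple of the identity.

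### 2.2. Discrepancy

*Proof of Theorem 1.3.* By monotonicity, we may assume that $t$ is large. Let $\varphi_1$ be the first coordinate of $\varphi$, and put $\theta=t^{-1/2}$. By the implicit function theorem, there is a complex $z=O(\theta^2)$ such that
$$\chi(\lambda)=\lambda^ze^{\mathrm i\theta\varphi_1(\lambda)}\quad\text{satisfies}\quad\sum_sf(s)\chi(f(s))=1.$$
There is no linear term in $z$, since $\sum_s f(s)\xi_s=0$. Thus $\chi(\lambda_i)$ is a martingale.

Let $\tau(n)$ be the first index with $\lambda_\tau(n)\le(\min f)^t$, and put $g(n)=\chi(\lambda_\tau(n))$. Then $t\le\tau\ll t$ and $|g|\ll1$. By (2.2), we have $g(n)=g(n+1)$ whenever $n$ is large and $\operatorname{cp}(n,1)\le t$.

Choose $s$ with $\varphi_1(f(s))\ne0$. Optional stopping gives
$$\lim_{X\to\infty}\frac1X\sum_{n<X}\bigl(\mathbf 1_{A[n]=s}-f(s)\bigr)g(n)=f(s)\bigl(\chi(f(s))-1\bigr),$$
which has modulus $\gg t^{-1/2}$. On the other hand, $\mathbf 1_{A[n]=s}-f(s)=D(s,n)-D(s,n+1)$. Summation by parts therefore bounds the sum by
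$$O\Bigl(D+D\,\bigl|\{n<X\mid g(n)\ne g(n+1)\}\bigr|\Bigr).$$
All implied constants depend only on $f$, and the theorem follows. ∎

## 3. Martingales

This section is independent of the others. Its proof uses the test functions of Lamperti [Lam60]. We also use the Azuma–Hoeffding inequality: a martingale in $\mathbb R^d$ with increments bounded by $C$ moves by more than $x$ in $J$ steps with probability $O(\exp(-c_dx^2/(C^2J)))$.

Let $d\ge1$, and let $(Y_j)_{j\ge0}$ be an $\mathbb R^d$-valued martingale for a filtration $(\mathcal F_j)$, with $|Y_0|\le C_0$ and $|Y_{j+1}-Y_j|\le C_0$, where $C_0\ge1$. Let $\sigma$ be a stopping time such that $Y_j=0$ on $\{\sigma\le j\}$. We consider three conditions.

**(N)** $Y$ is not almost surely identically zero.

**(I)** There is a $\rho_0$ such that, whenever $\rho=|Y_j|\ge\rho_0$ and $J=\lceil\rho^{3/2}\rceil$,
$$\bigl\|\mathbb E[(Y_{j+J}-Y_j)^{\otimes2}\mid\mathcal F_j]-J\,\mathrm{Id}\bigr\|\le C_0J\rho^{-1/16}.$$

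**(M)** For every $\rho$, there are $J_0$ and $\varepsilon>0$ such that, for all $j$, we have $\mathbb P(\sigma\le j+J_0\mid\mathcal F_j)\ge\varepsilon$ on $\{|Y_j|\le\rho\}$.

Put $\psi(\rho)=\rho$, $\log\rho$ or $\rho^{2-d}$ according as $d=1$, $d=2$ or $d\ge3$.

**Proposition 3.1.** *Assume* (N) *and* (I).

*(i) If $d\ge3$, then $\mathbb P(\sigma=\infty)>0$ and*
$$\mathbb P(\sigma<\infty\mid\mathcal F_j)\ll(1+|Y_j|)^{2-d},$$
*with a constant depending only on $d$, $C_0$ and $\rho_0$.*

*(ii) If $d\le2$ and* (M) *holds, then $\mathbb P(\sigma>t)\asymp1/\psi(\sqrt t)$ for $t\ge2$.*

*Proof.* Let $\delta=1/32$. For $|y|\ge1$, put
$$\psi_\pm(y)=\psi(|y|)\pm\frac{|y|^{2-d-\delta}}{d-2+\delta},$$
and extend these functions continuously by constants to the unit ball. Outside that ball, $\Delta\psi_\pm=\pm\delta|y|^{-d-\delta}$.

Call the passage from $j$ to $j+J$ in (I) a *long step*, and let $Z$ be its increment. Conditionally on $\mathcal F_j$, we have
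$$|Z|\le C_0J,\qquad\mathbb E|Z|^3\ll J^{3/2},\qquad\mathbb P(|Z|>\rho/2)\ll e^{-c\sqrt\rho}.$$
Near $Y_j$, the second and third derivatives of $\psi_\pm$ are $O(\rho^{-d})$ and $O(\rho^{-d-1})$. Taylor's formula and (I) give
$$\mathbb E[\psi_\pm(Y_{j+J})\mid\mathcal F_j]-\psi_\pm(Y_j)=J\rho^{-d}\Bigl(\pm\tfrac\delta2\rho^{-\delta}+O(\rho^{-1/16})\Bigr).$$
Enlarge $\rho_0$ so that, along long steps, $\psi_+(Y)$ is a submartingale, $\psi_-(Y)$ is a supermartingale, and $\mathbb E[|Z|^2\mid\mathcal F_j]\ge J/2$.

Suppose for a moment that $|Y_j|\le B$ almost surely for all $j$. Then $\mathbb P(\sigma>j)\ge\mathbb E|Y_j|/B$. The right-hand side is non-decreasing and, by (N), eventually positive. Hence
$$\mathbb P(\sigma=\infty)>0,\quad\text{or}\quad\text{for every }\rho_1\text{ there is a }j_1\text{ with }\mathbb P(|Y_{j_1}|\ge\rho_1)>0.\tag{3.1}$$

*Part (i).* Here $\psi_-(y)\asymp(1+|y|)^{2-d}$ for all $y$. Starting at time $j$, take long steps until $|Y|<\rho_0$. This procedure terminates if $\sigma<\infty$. Optional stopping for the positive supermartingale $\psi_-(Y)$ gives the stated bound. Combined with (3.1), it gives $\mathbb P(\sigma=\infty)>0$.

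*Part (ii), upper bound.* Take $J_0,\varepsilon$ from (M) with $\rho=\rho_0$. Starting at time $0$, take a long step when $|Y|\ge\rho_0$, and a *short step* of length $J_0$ otherwise. For a large constant $C_1$,
$$V_j=\mathbf 1_{\sigma>j}\bigl(\psi_-(Y_j)+C_1\bigr)$$
is a non-negative supermartingale along these steps. Indeed, in a short step, $\psi_-$ changes by $O(1)$, while the term $C_1$ is lost with probability at least $\varepsilon$. Also, $V_j\asymp\psi(2+|Y_j|)$ on $\{\sigma>j\}$.

Let $t$ be large. Let $\zeta$ be the first step time at which $\sigma\le\zeta$, or $|Y_\zeta|\ge\sqrt t$, or $\zeta\ge t$. There are at most $t$ steps, each of length at most $t^{3/4}+1$. Therefore
$$\zeta\le2t,\qquad|Y_\zeta|\ll t,\qquad\mathbb P(|Y_\zeta|>2\sqrt t)\ll te^{-ct^{1/4}}.\tag{3.2}$$
Now $\mathbb EV_\zeta\ll1$, and $\rho^2/\psi(2+\rho)$ is increasing. It follows that
$$\mathbb P(|Y_\zeta|\ge\sqrt t)\ll\frac1{\psi(\sqrt t)},\qquad\mathbb E|Y_\zeta|^2\ll\frac t{\psi(\sqrt t)}.$$
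In conditional mean, a long step of length $J$ increases $|Y|^2$ by at least $J/2$, and a short step does not decrease it. The expected number of short steps before $\zeta$ is at most $1/\varepsilon$. Thus
$$\mathbb E\zeta\le2\,\mathbb E|Y_\zeta|^2+J_0/\varepsilon\ll t/\psi(\sqrt t).$$
If $\sigma>2t$, then $|Y_\zeta|\ge\sqrt t$ or $\zeta\ge t$. Markov's inequality completes the upper bound.

*Part (ii), lower bound.* We now know that $\sigma<\infty$ almost surely, so the second alternative in (3.1) holds. Choose $\rho_1\ge\rho_0$ so large that
$$\psi_+(y)\ge1+\sup_{|y'|<\rho_0}|\psi_+(y')|\qquad(|y|\ge\rho_1),$$
and condition on $|Y_{j_1}|\ge\rho_1$. From $j_1$, take long steps until the first time $\zeta$ with $|Y_\zeta|<\rho_0$, or $|Y_\zeta|\ge\sqrt t$, or $\zeta\ge t$. Then (3.2) holds again, and the submartingale property gives
$$1\le\mathbb E\bigl[\psi_+(Y_\zeta);\,|Y_\zeta|\ge\rho_0\bigr]\ll\psi(\sqrt t)\,\mathbb P(|Y_\zeta|\ge\rho_0)+o(1).$$
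On the event $|Y_\zeta|\ge\rho_0$, either $\sigma>\zeta\ge t$, or $|Y_\zeta|\ge\sqrt t$. In the latter case, put $t'=\lfloor t/(2C_0^2)\rfloor$. By Chebyshev's inequality, $Y_{\zeta+t'}\ne0$ with conditional probability at least $\frac12$. Hence $\mathbb P(\sigma>t')\gg1/\psi(\sqrt t)$. ∎

## 4. Tabled asymmetric numeral systems

Assume (H), and let $\mathbb Z_P=\varprojlim\mathbb Z/P^j\mathbb Z$. Extend $A$ periodically to $\mathbb Z_P$, and extend $T$ by
$$T(x+Qz)=T(x)+q_{A[x]}z\qquad(0\le x<Q,\ z\in\mathbb Z_P).$$
The bound (2.1) persists on all of $\mathbb Z$. From now on, $n$ is Haar distributed on $\mathbb Z_P$. Its first $t$ symbols depend only on $n\bmod Q^t$, so they are independent with law $f$.

### 4.1. The martingale

Every $\lambda\in\Lambda$ is $P^{-\ell(\lambda)}$ times a ratio of integers coprime to $P$. This defines a homomorphism $\ell:\Lambda\to\mathbb Z$, and $\ell_s:=\ell(f(s))$ lies in $[1,R]$. We use $\ell$ as a clock, and normalise $\varphi$ by
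$$\sum_sf(s)\xi_s^{\otimes2}=\tfrac12\sum_sf(s)\ell_s\cdot\mathrm{Id}.\tag{4.1}$$
Since $\ell$ is positive on the mean step, $(\varphi,\ell)$ is a linear isomorphism. Let $\operatorname{ht}(\lambda)$ be the larger of the numerator and denominator of $\lambda$. Equivalence of norms on $\Lambda\otimes\mathbb R$ gives
$$\log\operatorname{ht}(\lambda)\asymp|\varphi(\lambda)|+|\ell(\lambda)|.\tag{4.2}$$

For $j\ge0$, let $t$ be the first index with $\ell(\lambda_t(n))\ge j$, and put $\mu_j=\lambda_t(n)$ and $m_j=T^tn$. Then $j\le\ell(\mu_j)<j+R$. Define $\mu'_j$ and $m'_j$ in the same way from $n+h$.

Let $\mathcal F_j$ be generated by $n\bmod P^{j+R}$, and consider an atom $n=n_0+P^{j+R}z$ with $n_0\in\mathbb Z$. As long as $\ell(\lambda_t(n_0))\le j$, the difference $T^tn-T^tn_0=\lambda_t(n_0)P^{j+R}z$ is divisible by $Q$, so $n$ and $n_0$ produce the same next symbol. Hence $\mu_j$ and $\mu_j'$ are constant on the atom, and
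$$m_j=c+bz,\qquad m'_j=c'+b'z,\qquad b'/b=u:=\mu'_j/\mu_j.\tag{4.3}$$
Here $c,c'$ are integers, and $b=\mu_jP^{j+R}$, $b'=\mu_j'P^{j+R}$ are positive integers. Each of $b,b'$ is a power of $P$ dividing $Q$, times an integer coprime to $P$. In particular, $m_j$ and $m'_j$ are each uniform on a union of classes modulo $Q$. Rescaling $z$ by a unit, we cancel the common factor of $b,b'$ coprime to $P$, and may assume
$$b,b'\le Q\operatorname{ht}(u).\tag{4.4}$$

Write $\xi(x)=\xi_{A[x]}$. The map $T$ sends the uniform distribution on a class modulo $Q$ to the uniform distribution on a union of such classes. Therefore
$$\mathbb E[\xi(T^tn)\mid n\bmod Q]=\mathcal L^t\xi$$
for a fixed linear operator $\mathcal L$ on functions on $\mathbb Z/Q\mathbb Z$. The variables $\xi(T^tn)$ are bounded and uncorrelated, so $\mathcal L^t\xi\to0$ by Bessel's inequality. In finite dimension, this convergence is exponentially fast. We may thus define the martingale
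$$X_j(n)=\sum_{t\ge0}\mathbb E[\xi(T^tn)\mid\mathcal F_j]=\varphi(\mu_j)+\sum_{t\ge0}\mathbb E[\xi(T^tm_j)\mid\mathcal F_j]=\varphi(\mu_j)+O(1).$$
Then
$$Y_j=X_j(n+h)-X_j(n)=\varphi(\mu'_j/\mu_j)+O(1)\tag{4.5}$$
is a martingale with bounded increments. The bounds do not depend on $h$.

Let $\sigma$ be the least $j$ with $(\mu_j,m_j)=(\mu_j',m_j')$. By (4.3), it is a stopping time. The equality persists at later times, so $Y_j=0$ on $\{\sigma\le j\}$. Each decoding step advances the clock by between $1$ and $R$. By (2.2), the set defining $\pi_h(t)$ is eventually periodic, and
$$\mathbb P(\sigma>Rt)\le\pi_h(t)\le\mathbb P(\sigma>t).\tag{4.6}$$

**Lemma 4.1.** *Condition* (N) *holds if $r\ge2$. Condition* (M) *holds if $h$ is not obstructed.*

*Proof.* Suppose that $Y\equiv0$. Then every $X_j$ is invariant under translation by $h$, hence by $h\mathbb Z_P$, which contains $P^e\mathbb Z_P$ for some $e$. So $X_j=X_e$ for all $j\ge e$. But $\varphi(\mu_j)$ is unbounded, as long runs of a symbol with $\xi_s\ne0$ show. This proves (N).

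Next, consider the atoms with $|Y_j|\le\rho$, for all $j$. By (4.2), (4.4) and (4.5), the numbers $b,b'$ are bounded. By (2.1), we have $|c'-uc|\le h+K(1+u)$. Shifting $z$, we may assume $0\le c<b$. Hence only finitely many quadruples $(b,c,b',c')$ occur.

The quadruple determines $u$ and the offsets $\ell(\mu_j)-j$ and $\ell(\mu'_j)-j$. It therefore determines the conditional law of $\max(\sigma-j,0)$. Since $h$ is not obstructed, (2.2) shows that every atom meets the open set $\{\sigma<\infty\}$. So each of these finitely many laws gives positive mass to a finite value, which is (M). ∎

### 4.2. Distant decoders

Fix an atom of $\mathcal F_j$, with the notation (4.3). All probabilities in this subsection are conditional on it, and all constants are independent of the atom and of $h$. The next lemma says that, at a fixed pair of distant positions, the two states are dominated by independent ones.

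**Lemma 4.2.** *Let $i\ge j$, let $N$ be a power of $P$, and let $\mathcal E\subseteq(\mathbb Z/N\mathbb Z)^2$. Let $\kappa,\kappa'\in\Lambda$ satisfy*
$$\kappa b\le1,\qquad\kappa'b'\le1,\qquad\operatorname{ht}(u\kappa'/\kappa)\ge N.$$
*Then*
$$\mathbb P\bigl(\mu_i=\kappa\mu_j,\ \mu'_i=\kappa'\mu'_j,\ (m_i,m_i')\bmod N\in\mathcal E\bigr)\ll|\mathcal E|/N^2.$$

*Proof.* The event depends only on $z$ modulo a power of $P$. We may therefore take $z=\lfloor x\rfloor$, where $x$ is real and uniform on $[0,Z)$, and $Z$ is any positive multiple of that power. On the event, (2.1) gives
$$m_i=\kappa c+\kappa bx+O(1),\qquad m'_i=\kappa'c'+\kappa'b'x+O(1).$$
Write $(\kappa b,\kappa'b')=\gamma(a,a')$, with coprime positive integers $a,a'$ and rational $\gamma$. As $a'/a=u\kappa'/\kappa$, we may assume by symmetry that $a\ge N$.

Choose $Z$ with $\gamma Z\in N\mathbb Z$. Then $y=\gamma x$ is uniform on $\mathbb R/N\mathbb Z$, and so is $ay$. Given $ay$, the point $a'y$ is uniform on a coset of $(N/a)\mathbb Z/N\mathbb Z$, whose spacing is at most $1$. Hence $(ay,a'y)$ lies in any given square of side $O(1)$ with probability $O(N^{-2})$. Summing over $\mathcal E$ proves the lemma. ∎

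**Proposition 4.3.** *If $r\ge2$, then* (I) *holds, with constants independent of $h$.*

*Proof.* Let $\rho=|Y_j|$ be large, and put
$$J=\lceil\rho^{3/2}\rceil,\qquad L=\lfloor\rho^{1/8}\rfloor,\qquad W=L^4,\qquad N=Q^W.$$
Martingale increments are orthogonal, so covariances add over disjoint time intervals. From $[j,j+J)$, discard the first $\lceil C\rho\rceil$ times, where $C$ is a large constant. Cut the rest into windows $[i,i+W)$, discarding a remainder shorter than $W$. The discarded times contribute $O(\rho)$. It suffices to show that each window contributes $W\,\mathrm{Id}+O(L^{7/2})$, because $L^{7/2}/W\asymp\rho^{-1/16}$.

Cut a window into $L^3$ blocks of length $L$. For $0\le k<L^3$, put $\Phi_k=\varphi(\mu_{i+(k+1)L}/\mu_{i+kL})$, and define $\Phi_k'$ likewise. Set
$$G=\sum_k(\Phi'_k-\Phi_k)^{\otimes2}.$$
The increment of $Y$ over block $k$ is $\Phi'_k-\Phi_k+O(1)$, and has second moment $O(L)$. So the window contributes $\mathbb EG+O(L^3\cdot L^{1/2})$.

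The matrix $G$ is determined by the two offsets $\ell(\mu_i)-i$, $\ell(\mu'_i)-i\in[0,R)$ and by the first $W$ symbols decoded from $m_i$ and $m_i'$. These symbols depend only on the residues modulo $N$. Let $\mathcal E$ be the set of pairs of residues for which
$$\|G-W\,\mathrm{Id}\|>L^{7/2}$$
for some choice of offsets. We claim that
$$|\mathcal E|/N^2\ll e^{-cL}.\tag{4.7}$$

To see this, fix the offsets and choose the pair of residues uniformly. The two words are then independent, with independent letters of law $f$. Let $s_t$ run over the letters of the first word whose decoding starts within the window. Let $k(t)$ be the block in which it starts, and let $S_t$ be the sum of the vectors $\xi_{s_{t'}}$ for the earlier letters of that block. Since $\sum_t\ell_{s_t}=W+O(1)$,
$$\sum_k\Phi_k^{\otimes2}-\tfrac W2\mathrm{Id}=\sum_t\Bigl(\xi_{s_t}^{\otimes2}-\tfrac12\ell_{s_t}\mathrm{Id}+\xi_{s_t}\otimes S_t+S_t\otimes\xi_{s_t}\Bigr)+O(1),$$
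$$\sum_k\Phi_k\otimes\Phi'_k=\sum_t\xi_{s_t}\otimes\Phi'_{k(t)}.$$
Both $k(t)$ and $S_t$ are determined by earlier letters. Given the second word, both sums over $t$ are therefore martingales, by (4.1). They have at most $W$ increments, each of size $O(L)$. The same applies with the two words interchanged. The Azuma–Hoeffding inequality gives (4.7), since $L^7/(WL^2)=L$.

We now return to the actual states. The ratios $\kappa=\mu_i/\mu_j$ and $\kappa'=\mu_i'/\mu_j'$ are products of at least $(i-j)/R-1$ and at most $J$ of the numbers $f(s)$. So the pair $(\kappa,\kappa')$ takes at most $(J+1)^{2|\mathcal S|}$ values. By (4.2) and (4.4), we have $\log b,\log b'\ll\rho$. Hence $\kappa b,\kappa'b'\le1$ once $C$ is large.

Except with probability $O(e^{-c\sqrt\rho})$, we have $|Y_i|\ge\rho/2$. In that case $\log\operatorname{ht}(u\kappa'/\kappa)\gg\rho$, whereas $\log N\ll\sqrt\rho$. Lemma 4.2 and (4.7) now give
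$$\mathbb P\bigl((m_i,m'_i)\bmod N\in\mathcal E\bigr)\ll J^{2|\mathcal S|}e^{-cL}+e^{-c\sqrt\rho}.$$
As $\|G\|\ll L^5$ always, we conclude that $\mathbb EG=W\,\mathrm{Id}+O(L^{7/2})$. ∎

### 4.3. Proof of Theorem 1.1

If $r=1$, then $Y\equiv0$, and (M) alone gives exponential decay. If $r\ge2$, then (4.6), Lemma 4.1 and Propositions 3.1 and 4.3 give all assertions except the average in (ii).

For the average, let $d\ge3$. Uniformly in $h$ and $j$,
$$1-\pi_h(\infty)\ll\mathbb E(1+|Y_j|)^{2-d}.\tag{4.8}$$
We may assume that $H$ is large, and choose $j$ with $P^{j+R}\le H<P^{j+R+1}$. At the cost of a factor $2$, we may take $h$ uniform modulo $P^{j+R}$. Then $\mu_j$ and $\mu_j'$ are independent. We claim that
$$\max_\lambda\mathbb P(\mu_j=\lambda)\ll j^{-d/2}.\tag{4.9}$$

The probability is at most $\sum_{t\asymp j}\mathbb P(\lambda_t=\lambda)$. The ratios $f(s)/f(s')$ generate a group of rank $r_0\in\{r-1,r\}$. A random walk whose step differences generate a lattice of rank $r_0$ has point probabilities $O(t^{-r_0/2})$ [Spi76, §7].

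If $r_0=r-1$, then $\lambda$ determines $t$, and (4.9) follows. If $r_0=r$, put $\bar\ell=\sum_sf(s)\ell_s$. One half of the walk must account for at least half of the deviation $\ell(\lambda)-t\bar\ell$. Apply the Azuma–Hoeffding inequality to that half, and the point bound to the other. This gives
$$\mathbb P(\lambda_t=\lambda)\ll t^{-r/2}\exp\bigl(-c(\ell(\lambda)-t\bar\ell)^2/t\bigr),$$
and summing over $t$ yields (4.9) again.

By (4.5) and (4.9), we have $\mathbb P(|Y_j|\le\rho)\ll\rho^dj^{-d/2}$ for $\rho\ge1$. A dyadic decomposition bounds the average of (4.8) by $O(j^{1-d/2})$. This is $O((\log H)^{-(r-3)/2})$, as required. ∎

## 5. Obstructions

In this section, $Q$ is coprime to all $q_s$, so we may take $P=Q$ and $R=1$.

A *relation* is a map $g(m)=um+v$ that sends some integer to an integer, and whose slope $u$ is a product of ratios $f(s')/f(s)$. It permutes $\mathbb Z_Q$ and induces an affine permutation of $\mathbb Z/Q\mathbb Z$.

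For each residue $x$ modulo $Q$, there is an affine map $g'$ with $T(g(m))=g'(T(m))$ for all $m\equiv x$. Its slope is $uf(A[gx])/f(A[x])$. It is again a relation, since the integers $m$ with $g(m)\in\mathbb Z$ meet every class modulo $Q$. We call $g\to g'$ a *move*.

If $n\bmod Q^j$ is fixed, then $(T^jn,T^j(n+h))=(m,g(m))$ for a relation $g$, with $m$ ranging over $\mathbb Z_Q$. Suppose that every relation can be moved to the identity. Then the open set $\{\sigma<\infty\}$ is dense, so no $h$ is obstructed.

**Lemma 5.1.** *No $h$ is obstructed if the following three conditions hold.*

*(a) Either $|\mathcal S|=2$, or for every non-identity affine permutation $g$ of $\mathbb Z/Q\mathbb Z$ and all $s\ne s'$ there is an $x$ with $A[x]=s$ and $A[gx]=s'$.*

*(b) For every $h\ge2$, there is an $x$ with $A[x]=A[x+h]$ and a different symbol between these two positions.*

*(c) The allocation, or that of the reversed table, begins with $\mathsf a^j\mathsf{ba}$ for some $j\ge1$ and $\mathsf a\ne\mathsf b$.*

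*Proof.* Let $g\ne\mathrm{id}$ be a relation. We claim that moves preserving the slope lead to a relation $g_1$ with $A[x]\ne A[g_1x]$ for some $x$. Otherwise, $m$ and $g(m)$ decode to the same infinite sequence for every $m$.

For any $k$, there is an $m$ such that $m,g(m),\dots,g^k(m)$ are distinct integers. This is clear for translations. Otherwise, write $g(m)=(am+c)/b$ with $a,b$ coprime. The function $y(m)=(b-a)m-c$ satisfies $y(g(m))=(a/b)y(m)$, and we choose $m$ so that $y(m)$ is a non-zero multiple of $b^k$.

These $k+1$ integers decode to the same sequence, so they remain distinct under every $T^t$. By (2.1), they eventually all lie in $[-K-1,K+1]$. This is impossible for large $k$, which proves the claim.

At $g_1$, condition (a) provides a move that multiplies the slope by any prescribed ratio $f(s')/f(s)$. For two symbols, both orders occur because $g_1$ permutes the residues. Repeating, we reach slope $1$, that is, an integer translation $m\mapsto m+h$. By symmetry, we may assume $h\ge0$.

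If $h\ge2$, then (b) provides a move to a smaller positive translation. If $h=1$, we use (c). The integers $j$ and $j+1$ decode to $\mathsf{ba}$ and $\mathsf{ab}$, and both arrive at $0$. So two moves lead to the identity. The case of the reversed table follows by conjugating with $m\mapsto-1-m$. ∎

*Proof of Theorem 1.4.* (i) Let $\mathsf b$ be the rarer symbol. One of $A[0]$ and $A[-1]$ equals $\mathsf a$, which gives (c). Suppose that (b) fails for some $h\ge2$. If $A[y]=\mathsf b$, then $A[y-1]=\mathsf a$, and so $A[y-1+h]=\mathsf b$. The positions of $\mathsf b$ in $\mathbb Z/Q\mathbb Z$ are thus invariant under translation by $h-1$. Since $\gcd(q_{\mathsf b},Q)=1$, this forces $Q\mid h-1$. But then any $x$ with $A[x]=A[x+1]=\mathsf a$ satisfies (b), a contradiction.

(ii) First draw the $Q$ entries independently with law $f$. A non-identity affine permutation $g$ fixes at most one point, so there are at least $(Q-1)/3$ disjoint pairs $(x,gx)$. Each carries a prescribed pair of symbols with probability at least $\varepsilon^2$. Except with probability $O(e^{-cQ})$, all pairs of symbols, equal or not, therefore occur for all such $g$. This gives (a), and also (b) for $h\ge Q$.

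For $2\le h<Q$, there are at least $Q/7$ disjoint triples $(x,x+1,x+h)$. Each carries $(\mathsf a,\mathsf b,\mathsf a)$ with probability at least $\varepsilon^3$. So (b) also fails with probability $O(e^{-cQ})$. Finally, the event that the table has the prescribed counts and begins with $\mathsf{aba}$ has probability $\gg Q^{-|\mathcal S|}$. Conditioning on it preserves the exponential bound and ensures (c). ∎

*Proof of Theorem 1.2(i).* The denominator $Q$ is a period and is coprime to both counts. The counts differ, so $r=2$. Between two consecutive points of the rarer symbol lies a point of the other symbol. Theorems 1.4(i) and 1.1 apply. ∎

## 6. Duda's allocation

Let $f$ be generic and $|\mathcal S|\ge3$. Then there are no ties, and $r=|\mathcal S|$. We normalise $\varphi$ by $\sum_sf(s)\xi_s^{\otimes2}=\frac12\mathrm{Id}$.

### 6.1. The model

Let $\mathbb T=\{\theta\in(\mathbb R/\mathbb Z)^{\mathcal S}\mid\sum_s\theta_s=0\}$. Lift $\theta\in\mathbb T$ to a real vector with sum zero, and let $v(\theta)$ be the least $v$ with
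$$F(v):=\sum_s\bigl\lfloor\theta_s+vf(s)+\tfrac12\bigr\rfloor\ge1.$$
On an open set of full measure, exactly one summand jumps at $v(\theta)$. Call its symbol $s(\theta)$, and put $e(\theta)=f(s(\theta))(v(\theta)-\frac12)$. On that set, $s(\cdot)$ is locally constant and $e(\cdot)$ is continuous and bounded.

For $\theta=(mf(s))_s$, the number of Duda's points up to $m+v\ge0$ is $m+F(v)$. Hence
$$A[m]=s(\theta),\qquad T(m)+\tfrac12=f(s(\theta))\bigl(m+\tfrac12\bigr)+e(\theta).\tag{6.1}$$
If $\eta\in\mathbb R^{\mathcal S}$ has $\eta_s=\frac12$ and $|\eta_{s'}|<\frac12$ for all $s'\ne s$, then the definition gives
$$\theta=\eta-f\sum_{s'}\eta_{s'}\quad\Longrightarrow\quad s(\theta)=s,\quad e(\theta)=f(s)\sum_{s'\ne s}\eta_{s'}.\tag{6.2}$$

Let $\mathcal R_t$ be the additive group generated by products of $t$ of the numbers $f(s)$. Then $\mathbb Z=\mathcal R_0\subset\mathcal R_1\subset\cdots$. Let $\mathcal R$ be the union, and let $\Omega$ be the compact group of homomorphisms $\mathcal R/\mathbb Z\to\mathbb R/\mathbb Z$. By genericity, $\mathcal R\cap\mathbb Q=\mathbb Z$. So by Weyl's criterion, the integers, embedded as $n\mapsto(\alpha\mapsto n\alpha)$, equidistribute in $\Omega$.

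Let $\omega\in\Omega$ be Haar distributed, and let $\mathcal F_t$ be generated by $\omega|_{\mathcal R_t}$. Starting from $\lambda_0=1$ and $\beta_0=0$, define
$$\theta_t=\Bigl(\omega(\lambda_tf(s))+f(s)\bigl(\tfrac12\lambda_t+\beta_t-\tfrac12\bigr)\Bigr)_s,$$
$$\lambda_{t+1}=f(s(\theta_t))\lambda_t,\qquad\beta_{t+1}=f(s(\theta_t))\beta_t+e(\theta_t).$$
Define $\theta_t',\lambda_t',\beta_t'$ in the same way, starting from $\beta_0'=h$. The variables $\lambda_t,\lambda_t',\beta_t,\beta_t'$ are $\mathcal F_t$-measurable, and $\beta_t,\beta_t'$ are bounded. By induction,
$$\omega(\lambda_t)+\tfrac12\lambda_t+\beta_t-\tfrac12\equiv0\pmod1,$$
and likewise with primes. Indeed, the expression at time $t+1$ equals $\theta_{t,s}+v(\theta_t)f(s)-\frac12$ with $s=s(\theta_t)$. So $\theta_t,\theta_t'\in\mathbb T$, and $\beta_t'-\beta_t$ is an integer whenever $\lambda_t=\lambda_t'$.

We call the decoders *adjacent* if $\lambda_t'/\lambda_t=f(\mathsf b)/f(\mathsf a)$ for some $\mathsf a\ne\mathsf b$. We call them *separated* if $\lambda_t\ne\lambda'_t$ and they are not adjacent.

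**Lemma 6.1.** *Conditionally on $\mathcal F_t$, each of $\theta_t,\theta_t'$ is uniform on $\mathbb T$. If the decoders are separated, the two are independent. If they are adjacent, the pair is uniform subject to the single constraint*
$$\theta_{t,\mathsf b}-\theta'_{t,\mathsf a}=f(\mathsf b)\bigl(\beta_t-\tfrac12\bigr)-f(\mathsf a)\bigl(\beta'_t-\tfrac12\bigr).\tag{6.3}$$

*Proof.* The conditional law of the pair is uniform on a coset of a closed subgroup of $\mathbb T^2$. A character of $\mathbb T^2$ is given by two integral linear forms $L,L'$, taken modulo $\sum_sX_s$. It is constant on the coset exactly when
$$\lambda_tL(f)+\lambda_t'L'(f)\in\mathcal R_t.$$
Write $\lambda_t,\lambda'_t$ as values of monomials $U,U'$ of degree $t$. By genericity, the condition says that $UL+U'L'=0$ in $\mathbb Z[X_s\mid s\in\mathcal S]/(\sum_sX_s)$.

This is a polynomial ring in which the $X_s$ are pairwise non-associate primes, because $|\mathcal S|\ge3$. If one of the forms vanishes, so does the other, which proves uniformity. Now cancel the common factor of $U$ and $U'$. If the remaining monomials have degree at least two, then $L=L'=0$. If they are $X_{\mathsf a}$ and $X_{\mathsf b}$, then $(L,L')$ is an integer multiple of $(X_{\mathsf b},-X_{\mathsf a})$. The value in (6.3) is read off from the definition of $\theta_t$ and $\theta'_t$. ∎

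In particular, all our variables are defined and continuous almost everywhere on $\Omega$. For an integer $n$, (6.1) gives
$$T^tn+\tfrac12=\lambda_t\bigl(n+\tfrac12\bigr)+\beta_t,\qquad T^t(n+h)+\tfrac12=\lambda'_t\bigl(n+\tfrac12\bigr)+\beta'_t.$$
Let $\sigma$ be the least $t$ with $(\lambda_t,\beta_t)=(\lambda_t',\beta_t')$. The event $\{\sigma\le t\}$ has a null boundary, by the integrality of $\beta'_t-\beta_t$ noted above. Also, $\lambda_i=\lambda'_{i'}$ forces $i=i'$. Equidistribution and (2.2) therefore give $\pi_h(t)=\mathbb P(\sigma>t)$.

### 6.2. Proof of Theorem 1.2(ii) and (iii)

By Lemma 6.1, $Y_t=\varphi(\lambda_t'/\lambda_t)$ is a martingale, and its one-step covariance is $\mathrm{Id}$ when the decoders are separated. From $|Y_j|=\rho$, they cease to be separated within $\lceil\rho^{3/2}\rceil$ steps with probability $O(\rho^{3/2}e^{-c\sqrt\rho})$. This proves (I), uniformly in $h$.

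A bound on $|Y_t|$ confines $\lambda_t'/\lambda_t$ to a finite set. We verify (M) in four stages. Each takes boundedly many steps and succeeds with probability bounded below.

*1. From $\lambda_t=\lambda_t'$ to adjacent.* Unless $\sigma\le t$, we have $\theta_t'=\theta_t+h'f$, where $h'=\beta'_t-\beta_t$ lies in a finite set of non-zero integers. Translation by $h'f$ is ergodic on $\mathbb T$. So the two symbols differ with positive probability. At $t=0$, this also proves (N).

*2. From adjacent to separated.* It suffices that the first decoder reads $\mathsf a$ and the second reads $\mathsf b$. In (6.2) with $s=\mathsf a$, the coordinate $\theta_{\mathsf b}$ ranges over an open interval of length
$$1-f(\mathsf b)+(|\mathcal S|-2)f(\mathsf b)\ge1.$$
Hence $p(y)=\mathbb P(s(\theta)=\mathsf a\mid\theta_{\mathsf b}=y)$ is positive for almost every $y$. The same holds for the function $p'$ obtained by interchanging $\mathsf a$ and $\mathsf b$. By Lemma 6.1, the probability in question is $\int p(y)p'(y-\gamma)\,dy$, where $\gamma$ is the right-hand side of (6.3). This is a continuous positive function of $\gamma\in\mathbb R/\mathbb Z$.

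*3. From separated to adjacent, with small errors.* Fix a small $\delta>0$. While the decoders are separated, independence and (6.2) allow us to prescribe both symbols and to require $|e(\theta_t)|,|e(\theta'_t)|<\delta$. First let both read the same symbol until $\beta_t,\beta'_t=O(\delta)$. Then cancel one factor from the numerator and one from the denominator of $\lambda'_t/\lambda_t$ at each step. The decoders become adjacent, still with $\beta_t,\beta_t'=O(\delta)$. The implied constant depends only on $f$.

*4. Merging.* Let $\theta^{(s)}$ be the point in (6.2) with $\eta_{s'}=0$ for all $s'\ne s$. Then
$$\theta^{(\mathsf b)}_{\mathsf b}-\theta^{(\mathsf a)}_{\mathsf a}=\tfrac12\bigl(f(\mathsf a)-f(\mathsf b)\bigr),$$
which is the right-hand side of (6.3) up to $O(\delta)$. So with probability bounded below, $(\theta_t,\theta_t')$ is within $O(\delta)$ of $(\theta^{(\mathsf b)},\theta^{(\mathsf a)})$. The decoders then read $\mathsf b$ and $\mathsf a$, so that $\lambda_{t+1}=\lambda_{t+1}'$. The integer $\beta'_{t+1}-\beta_{t+1}$ is $O(\delta)$, hence zero for small $\delta$.

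Proposition 3.1 now gives (ii), and $\pi_h(\infty)>0$ in (iii). Condition (M) gives $\pi_h(\infty)<1$.

Finally, (4.8) holds uniformly in $h$ when $|\mathcal S|\ge4$. The second decoder reads the symbols that the first would read at $\omega+h$. Averaged over $h\le H$, the pair $(\omega,\omega+h)$ equidistributes in $\Omega^2$. For fixed $j$, the mean of the right-hand side of (4.8) therefore converges to its value for two independent walks. That value tends to zero as $j\to\infty$. ∎

## 7. Discussion

For the tables covered by Theorem 1.1, the reputation for chaos is justified from rank four onwards, in the sense of part (ii). In rank at most three, a fixed perturbation almost always heals unless a congruence forbids it. In rank three, however, the proportion of unhealed messages decays only like $1/\log t$, which an experiment could easily mistake for a positive limit.

Several cases remain open. We use (H) to obtain a single clock for both decoders, and we do not know whether Theorem 1.1 holds without it. We have not classified the obstructed tables, nor treated Duda's allocation on two symbols with irrational probabilities. For $r\ge4$, we prove that $\pi_h(\infty)$ tends to $1$ only on average over $h$, and not along the sequence $h=2^j$ of single-bit errors. Our results make no claim about the streamed variant.
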